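# Comparing Spectra in High-Dimensional Regression: One Order for All Signals under Right-Rotationally Invariant Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when one right-rotationally invariant design is better than another in high-dimensional linear regression, regardless of the structure of the signal. Tan, Yang and Rush (2026) showed that the Stieltjes transform order on limiting spectra orders a lower bound on the risk of separable convex penalties. We prove that this order is necessary and sufficient for ordering optimal performance itself. It orders the Bayes risk under every prior, with arbitrary dependence between coordinates, the minimax risk over every parameter set, and the information about every feature of the signal. Given an arbitrarily small proportion of labeled examples, it also orders the error in every prediction task with finitely many labels. The only condition on the signal is bounded energy per coordinate. Thus a design that is better for ridge regression at all signal strengths is better for all signal classes.

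The main tool is a formula for the mutual information that holds uniformly over all priors. It also gives the exact amount of information by which one design can beat another when their spectra are not ordered. As applications, Haar tight frames are optimal for every signal class among invariant designs of given rank and power, and an iid Gaussian design of aspect ratio $\delta<1$ matches them on all signal classes exactly when its noise variance is reduced by the factor $1-\delta$.

## 1 Introduction

A design must often be chosen before much is known about the signal. The signal may turn out to be sparse, of low rank, piecewise smooth, or the output of a generative network, and each structure calls for a different estimator. One would like to know when a design is preferable in all of these cases at once.

The classical answer is restrictive. For fixed matrices, $X_1$ is better than $X_2$ in every decision problem exactly when $X_1^TX_1\succeq X_2^TX_2$ (Blackwell, 1953; Hansen and Torgersen, 1974). Two different Gram matrices with the same trace are therefore never comparable. We show that in high dimensions, with generic singular vectors, a much weaker condition is enough for estimation, and we identify that condition exactly.

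**Statistical model.** We observe $\mathcal D=(X,y)$, where

$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\qquad \varepsilon\sim N(0,I_n).\tag{1.1}$$

Any other noise level can be absorbed into $X$. The design is right-rotationally invariant (RRI): the eigenvectors of $X^TX$ are Haar distributed. Its empirical eigenvalue law tends to a law $\mu$. The signal satisfies $\|\beta\|^2\le\rho p$ and is otherwise arbitrary.

**A motivating example.** Take $n=p/2$, and compare an iid Gaussian matrix with a Haar matrix that has orthogonal rows and the same Frobenius norm. The Gaussian matrix measures some directions more strongly and others more weakly, so the classical criterion says nothing. For a Gaussian signal, Jensen's inequality shows that ridge regression does better with orthogonal rows. That calculation gives no information about, say, the minimax risk over the range of a neural network, where neither the optimal estimator nor its risk is known. Our theorem shows that orthogonal rows are asymptotically at least as good there too. It also shows that halving the noise variance of the Gaussian design reverses the comparison for every signal class, and that no smaller reduction does.

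**From a lower bound to a comparison of experiments.** Tan, Yang and Rush (2026) bound the risk of separable convex penalties from below by the risk of Bayes vector approximate message passing (Bayes–VAMP). They show that this bound increases when the Stieltjes transform $G_\mu(c)=\mathbb E_\mu[(S+c)^{-1}]$ increases at every $c>0$. Under a log-concavity condition the bound is attained, and the comparison passes to the best convex risk. Their argument uses the monotonicity of a scalar recursion, so it concerns one algorithm and the coordinate distribution of the signal. It leaves open the following question.

> *Is the Stieltjes order a property of message passing and separable penalties, or does it say that one experiment is better than the other?*

### 1.1 Main contributions

**(i) A complete comparison theorem.** For two distinct limiting spectra, the Stieltjes order is equivalent to each of four statements, up to vanishing errors (Theorem 3.2):

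- The Bayes risks are ordered for all priors.
- The minimax risks are ordered for all parameter sets.
- The information about any feature of $\beta$ is ordered.
- The errors in all prediction tasks are ordered, once the better design receives $\eta p$ labeled examples, for any $\eta>0$.

The examples cannot be omitted. For detecting a weak signal, the spectrum that is best for estimation is the worst (Section 5).

**(ii) A reduction to denoising for arbitrary priors.** We express the mutual information in (1.1) through the Gaussian sequence model with the same prior (Theorem 3.1). The error vanishes uniformly over all priors, and there is no condition on the shape of the bounded spectrum. The formula is a minimum of functions that are affine in $\mu$, which is what makes spectra comparable.

**(iii) Exact gaps between unordered spectra.** For any two spectra we compute the largest possible difference in information, both about $\beta$ and about a feature of $\beta$ (Theorem 3.3). Gaussian signals are extremal in both cases.

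### 1.2 Relation to prior work

The closest work is Tan, Yang and Rush (2026), from which we take the order and the design families of Section 4. Ma, Xu and Maleki (2024) compare spectra through the state evolution of expectation propagation. Oymak and Hassibi (2014) show an advantage of orthogonal measurements for convex estimators. These results compare particular procedures. The two information orders in Theorem 3.3 are asymptotic forms of the "more capable" and "less noisy" orders of Körner and Marton (1977).

For product priors, Theorem 3.1 reduces to the replica prediction of Takeda, Uda and Kabashima (2006) and Tulino et al. (2013). Published proofs cover iid Gaussian designs (Reeves and Pfister, 2019; Barbier et al., 2019), certain matrix products (Barbier et al., 2018), and sufficiently narrow spectra (Li et al., 2024). See Zhang et al. (2026) for a recent account. Reeves (2017) proposed describing non-product sources through their behavior in Gaussian noise. We need the formula for all priors, since least favorable priors and posteriors given side information are generally not products.

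The use of a Hamilton–Jacobi equation follows Mourrat (2021), and the use of joint concavity follows Chen, Mourrat and Xia (2022). For iid Gaussian designs, the relation between estimation and prediction errors behind this equation is familiar from the works above. We also use the single-crossing property of Guo et al. (2011) and the chain-rule argument of Montanari (2008) and Raghavendra and Tan (2012).

### 1.3 Organization of the paper

Section 2 gives the assumptions and the measures of performance. Section 3 states the results, and Section 4 applies them to design families. Section 5 explains why labeled examples are needed. The proofs of the theorems are in Appendices A–D.

## 2 Model and the spectral order

### 2.1 Designs and signals

**Notation.** Logarithms are natural and limits are taken as $p\to\infty$. We write $\mathbb B_p(\rho)=\{b\in\mathbb R^p:\|b\|^2\le\rho p\}$. All auxiliary variables take values in standard Borel spaces.

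**Assumption 2.1 (RRI design).** We have $X^TX=V\Lambda V^T$, where $V$ is Haar on $\mathbb O(p)$ and $\Lambda$ is a deterministic diagonal matrix with entries in $[0,M]$. The empirical law of these entries converges weakly to $\mu$, and $S\sim\mu$ has positive mean.

**Assumption 2.2 (Signal).** The signal lies in $\mathbb B_p(\rho)$ for a fixed $\rho>0$. The signal, the design and the noise are independent.

A *prior* is any law on $\mathbb B_p(\rho)$, and priors in different dimensions need not be related. When two designs are compared, $M$ is a common bound.

### 2.2 Four measures of performance

**Bayes and minimax risk.** For a prior $P$ and a nonempty set $\Theta\subseteq\mathbb B_p(\rho)$, put

$$\mathcal B(P)=\frac1p\,\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal D]\|^2,\qquad \mathcal M(\Theta)=\inf_{\widehat\beta}\,\sup_{\beta\in\Theta}\frac1p\,\mathbb E_\beta\|\widehat\beta(\mathcal D)-\beta\|^2 .$$

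Both expectations include the design.

**Information about a feature.** A *feature* is any variable $U$ such that $(U,\beta)$ is independent of $(X,\varepsilon)$. We measure what the data reveal about it by the mutual information $I(U;\mathcal D)$.

**Prediction.** Fix a finite label set $\mathcal Y$, a finite action set $\mathcal A$ and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. A *task* $\mathcal T$ consists of a law for a covariate $x$, which is independent of $\beta$, and a Markov kernel that produces a label $\theta\in\mathcal Y$ from $(x,\beta)$. Both may depend on $p$. Given $\beta$, the examples $(x_i,\theta_i)$ are iid and independent of $\mathcal D$.

Let $\mathcal P(P,\mathcal T,m)$ be the least expected loss for a fresh label, given its covariate, $m$ examples and $\mathcal D$. Support recovery is the task in which $x$ is a uniform coordinate and $\theta=\mathbf 1\{\beta_x\ne0\}$.

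### 2.3 The scalar benchmark

For $\omega\ge0$, define

$$C_\mu(\omega)=\tfrac12\mathbb E\log(1+\omega S),\qquad R_\mu(\omega)=\mathbb E\frac{\omega}{1+\omega S},\qquad \gamma_\mu(\omega)=\frac{\mathbb E[S/(1+\omega S)]}{\mathbb E[1/(1+\omega S)]}.$$

For $\beta\sim N(0,\omega I)$, the first is the limiting information per coordinate and the second is the limiting risk of optimally tuned ridge regression. The third is the reciprocal of the spectrum-stage map $L_\mu$ of Tan, Yang and Rush. It is a weighted mean of $S$ whose weights move toward smaller values as $\omega$ grows. Hence it is nonincreasing, with values in $(0,\mathbb ES]$. For $\omega>0$, direct calculation gives

$$R_\mu(\omega)=G_\mu(1/\omega)=\frac{\omega}{1+\omega\gamma_\mu(\omega)},\qquad 2C_\mu'(\omega)=\frac{\omega-R_\mu(\omega)}{\omega^2}.\tag{2.1}$$

Write $\mu_2\succeq_{\rm St}\mu_1$ if $G_{\mu_2}\ge G_{\mu_1}$ on $(0,\infty)$. In this convention $\mu_1$ is the better spectrum. By (2.1),

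$$\mu_2\succeq_{\rm St}\mu_1\iff R_{\mu_1}\le R_{\mu_2}\iff\gamma_{\mu_1}\ge\gamma_{\mu_2}\iff C_{\mu_1}-C_{\mu_2}\text{ is nondecreasing}.\tag{2.2}$$

If in addition $\mu_1\ne\mu_2$, then $C_{\mu_1}-C_{\mu_2}$ is *strictly* increasing, because its derivative is real analytic and not identically zero.

## 3 Main results

We first reduce regression to denoising. We then state the comparison theorem and measure what happens when the order fails.

### 3.1 Information and risk under an arbitrary prior

Given a prior $P$, let $q_\gamma$ be the law of $\sqrt\gamma\,\beta+N$ with $N\sim N(0,I_p)$. The *information profile* of a point $b$ is

$$i_b(\gamma)=\frac1p\,\mathrm{KL}\big(N(\sqrt\gamma\,b,I_p)\,\|\,q_\gamma\big).$$

It does not involve the design. For a continuous function $f$, put

$$\Xi_f(\omega)=\max_{0\le\gamma\le M}\Big\{f(\gamma)-\tfrac12\log(1+\omega\gamma)\Big\}.$$

**Theorem 3.1 (Reduction to denoising).** *Suppose that Assumptions 2.1 and 2.2 hold.*

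*(a) Uniformly over all priors $P$,*

$$\frac1pI(\beta;\mathcal D)=\mathbb E_{\beta\sim P}\min_{0\le\omega\le\rho}\big\{C_\mu(\omega)+\Xi_{i_\beta}(\omega)\big\}+o(1).\tag{3.1}$$

*(b) Suppose that, along a sequence of priors, $i_\beta(\gamma)$ converges in probability to a constant $f(\gamma)$ for each $\gamma\in[0,M]$. Let $\omega_-$ and $\omega_+$ be the least and greatest minimizers of $C_\mu+\Xi_f$ on $[0,\rho]$. Then every limit point of $\mathcal B(P)$ lies in $[R_\mu(\omega_-),R_\mu(\omega_+)]$.*

The proof is in Appendix D.1. When the minimizer is unique, the signal is as hard to estimate as a Gaussian signal whose variance is that minimizer. The expectation in (3.1) is outside the minimum because a general prior may be a mixture of components with different profiles.

### 3.2 The comparison theorem

Subscripts $1$ and $2$ now refer to two designs.

**Theorem 3.2 (Comparison of spectra).** *Let two designs satisfy Assumption 2.1 with limiting laws $\mu_1\ne\mu_2$. The following are equivalent.*

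*(i) $\mu_2\succeq_{\rm St}\mu_1$.*

*(ii) For every $\rho$,*
$$\limsup_p\ \sup_P\,\{\mathcal B_1(P)-\mathcal B_2(P)\}\le0 .$$

*(iii) For every $\rho$,*
$$\limsup_p\ \sup_\Theta\,\{\mathcal M_1(\Theta)-\mathcal M_2(\Theta)\}\le0 .$$

*(iv) For every $\rho$,*
$$\limsup_p\ \sup_{(U,\beta)}\frac1p\{I(U;\mathcal D_2)-I(U;\mathcal D_1)\}\le0 .$$

*(v) For every $\rho$, every $(\mathcal Y,\mathcal A,\ell)$ and every $\eta>0$,*
$$\limsup_p\ \sup_{P,\mathcal T}\,\{\mathcal P_1(P,\mathcal T,\lfloor\eta p\rfloor)-\mathcal P_2(P,\mathcal T,0)\}\le0 .$$

The proof is in Appendices D.3–D.5. The mechanism can be read from (3.1). Replacing $\mu_2$ by $\mu_1$ adds a strictly increasing function of $\omega$ to the objective, so the minimizer cannot move to the right, whatever the prior.

The suprema are taken before the limit. The theorem therefore covers priors whose risks have no limit, and priors placed exactly at a phase transition. By conditioning, (ii), (iv) and (v) also hold when both observers receive the same side information about $\beta$.

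**Remark (Scope).** The theorem concerns optimal procedures, which need not be computationally efficient. It does not assert an ordering of the best convex risks outside the attainment regime of Tan, Yang and Rush.

**Remark (Random eigenvalues).** Suppose that $\Lambda$ is random, independent of $V$, and satisfies Assumption 2.1 almost surely with a deterministic $\mu$. Then (i), (ii), (iii) and (v) remain equivalent. For (ii) and (v), condition on $\Lambda$ and use bounded convergence. The deduction of (iii) from (ii), and the converse examples, are unchanged. This covers iid Gaussian designs and their products.

### 3.3 Exact gaps between unordered spectra

**Theorem 3.3 (Largest information gaps).** *Let two designs satisfy Assumption 2.1, and put $\Delta=C_{\mu_2}-C_{\mu_1}$. For every $\rho$,*

$$\lim_p\ \sup_P\frac1p\{I(\beta;\mathcal D_2)-I(\beta;\mathcal D_1)\}=\max_{0\le\omega\le\rho}\Delta(\omega),\tag{3.2}$$

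$$\lim_p\ \sup_{(U,\beta)}\frac1p\{I(U;\mathcal D_2)-I(U;\mathcal D_1)\}=\max_{0\le\omega\le\omega'\le\rho}\{\Delta(\omega')-\Delta(\omega)\}.\tag{3.3}$$

The proof is in Appendix D.2. Information about the whole signal is thus ordered by the condition $C_{\mu_1}\ge C_{\mu_2}$, which is strictly weaker than the Stieltjes order.

For example, take $\mu_1=\frac12(\delta_a+\delta_{1/a})$ with $a>1$, and $\mu_2=\delta_1$. Then $C_{\mu_1}-C_{\mu_2}$ is positive on $(0,\infty)$ and tends to zero at both ends, so it is not monotone. Design 1 carries at least as much information under every prior, yet it has larger risk under some Gaussian priors.

## 4 Design spectra: examples and extremal designs

We say that design 1 *dominates* design 2 if (ii), (iii) and (v) of Theorem 3.2 hold.

### 4.1 Tight frames

**Corollary 4.1.** *A design with limiting law $(1-q)\delta_0+q\delta_{\bar s/q}$ dominates every design with a different limiting law $\mu$ such that $\mathbb E_\mu S\le\bar s$ and $\mathbb P_\mu(S>0)\le q$.*

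*Proof.* The function $g(s)=s/(1+\omega s)$ is concave and increasing, with $g(0)=0$. Jensen's inequality gives $2C_\mu'(\omega)=\mathbb Eg(S)\le q\,g(\bar s/q)$. Apply (2.2) and Theorem 3.2. ∎

Knowing the structure of the signal therefore never helps in choosing the spectrum at given rank and power.

### 4.2 The price of an iid Gaussian design

Let $n/p\to\delta\in(0,1)$. Let $\mathsf G(\sigma^2)$ have iid $N(0,1/(n\sigma^2))$ entries, and let $\mathsf F(\sigma^2)$ be RRI with $XX^T=p(n\sigma^2)^{-1}I_n$. These are the Gaussian and tight-frame designs with normalized columns and noise variance $\sigma^2$.

**Corollary 4.2.** *The design $\mathsf F(\sigma^2)$ dominates $\mathsf G(\sigma^2)$. The design $\mathsf G(\tilde\sigma^2)$ dominates $\mathsf F(\sigma^2)$ if and only if $\tilde\sigma^2\le(1-\delta)\sigma^2$.*

*Proof.* The first claim follows from Corollary 4.1. For $\mathsf F(\sigma^2)$, the quantity $1/\gamma_\mu(\omega)$ equals $\tau_F=\sigma^2+(1-\delta)\omega/\delta$. For $\mathsf G(\tilde\sigma^2)$, the Marchenko–Pastur equation says that it is the positive root of

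$$g(\tau):=\tau-\frac{\omega\tau}{\delta(\omega+\tau)}=\tilde\sigma^2 .$$

Since $g$ is convex and $g(0)=0$, this root is at most $\tau_F$ exactly when $\tilde\sigma^2\le g(\tau_F)$. Now $g(\tau_F)=\sigma^2\tau_F/(\omega+\tau_F)$, which decreases to $(1-\delta)\sigma^2$ as $\omega\to\infty$. Apply (2.2) and Theorem 3.2. ∎

### 4.3 Products of Gaussian matrices

Tan, Yang and Rush (2026, Section 4.4) prove that appending a normalized Gaussian factor to a Gaussian product strictly increases its Stieltjes transform. By Theorem 3.2, the shorter product dominates the longer one. This is not an instance of data processing, because the noise is added after the last factor.

## 5 The role of the labeled examples

Statement (v) fails if $\eta=0$. Let $\beta=0$ or $\beta\sim N(0,p^{-1/2}I_p)$ with equal probabilities, and let the label be $\mathbf 1\{\beta\ne0\}$, with zero-one loss. This signal lies in $\mathbb B_p(\rho)$ with probability tending to one.

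In the eigenbasis of the design, the sufficient observations are independent centered Gaussians. Their variances are $1$ under one hypothesis and $1+\Lambda_{ii}/\sqrt p$ under the other. The log-likelihood ratio is asymptotically $N(\mp s^2/2,s^2)$ with $s^2=\mathbb ES^2/2$. The least error probability therefore tends to $\mathbb P(N(0,1)>s/2)$.

At a fixed mean, the flat spectrum has the smallest second moment. It is thus the *worst* spectrum for this test, although it is the best for estimation. In particular, the Stieltjes order does not imply that the worse experiment can be simulated from the better one.

## Appendix A. A differential equation for the mutual information

We interpolate between regression and denoising. Rotational invariance relates the two partial derivatives of the mutual information, provided that the information density concentrates. Appendix C removes that proviso.

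### A.1 The interpolating experiment

A *source* is a pair $(\beta,W)$, where $\beta\in\mathbb B_p(\rho)$ and $W$ is side information. It is independent of the design and all noise vectors. Put $A=X^TX$. By sufficiency, $\mathcal D$ can be replaced by $(A,A^{1/2}\beta+\xi)$ with $\xi\sim N(0,I_p)$. For $t,\gamma\ge0$, let

$$y_t=\sqrt t\,A^{1/2}\beta+\xi,\qquad z_\gamma=\sqrt\gamma\,\beta+N,$$

where $N\sim N(0,I_p)$ is independent. The *data* are $(A,y_t,z_\gamma,W)$. Let $m$ and $\Sigma$ be the posterior mean and covariance, and let $v=\beta-m$. With $d=b-\beta$, the information density is

$$F_p(t,\gamma)=-\frac1p\log\int e^{\sqrt t\langle\xi,A^{1/2}d\rangle-\frac t2d^TAd+\sqrt\gamma\langle N,d\rangle-\frac\gamma2\|d\|^2}\,P(db\mid W).$$

Its mean is $I_p(t,\gamma)=p^{-1}I(\beta;y_t,z_\gamma\mid A,W)$. The derivative formulas for vector Gaussian channels (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009) give

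$$2\partial_tI_p=\frac{\mathbb E\operatorname{tr}A\Sigma}p,\qquad e_p:=2\partial_\gamma I_p=\frac{\mathbb E\operatorname{tr}\Sigma}p,$$

$$(a\partial_t+b\partial_\gamma)^2I_p=-\frac1{2p}\mathbb E\|\Sigma^{1/2}(aA+bI)\Sigma^{1/2}\|_F^2 .$$

Thus $I_p$ is jointly concave, nondecreasing in each variable, and Lipschitz uniformly in $p$. Also $\partial_\gamma e_p=-p^{-1}\mathbb E\|\Sigma\|_F^2\le-e_p^2$. Hence, for $h\ge0$,

$$\int_0^\infty\mathbb E\|\Sigma\|_F^2\,d\gamma\le\rho p,\qquad e_p(t,\gamma+h)\le\frac{e_p(t,\gamma)}{1+h\,e_p(t,\gamma)}.\tag{A.1}$$

Consider the ridge estimator $\widehat\beta=\rho\sqrt t\,(I+\rho tA)^{-1}A^{1/2}y_t$. For every function $f$ we have $\mathbb Ef(A)=p^{-1}\operatorname{tr}f(A)\,I$. A bias–variance calculation then gives, for $f\ge0$ and each fixed $\beta\in\mathbb B_p(\rho)$,

$$\mathbb E_\beta(\widehat\beta-\beta)^Tf(A)(\widehat\beta-\beta)\le\rho\operatorname{tr}\big[f(A)(I+\rho tA)^{-1}\big].\tag{A.2}$$

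The same bound holds for $\mathbb E\,v^Tf(A)v$, since the posterior mean is optimal.

Finally, differentiation in $x=\sqrt\gamma$ gives

$$\partial_xF_p=\frac{\langle z_\gamma-xm,v\rangle+x\operatorname{tr}\Sigma}p,\qquad|\partial_xF_p|\le2\|N\|\sqrt{\rho/p}+4\rho x,\qquad\partial_x^2F_p\le4\rho.\tag{A.3}$$

For $x=\sqrt t$ the derivative is $p^{-1}\big(\langle y_t-xA^{1/2}m,A^{1/2}v\rangle+x\operatorname{tr}A\Sigma\big)$, and the bounds hold with $\xi$ and $M\rho$ in place of $N$ and $\rho$.

**Definition A.1.** A sequence of sources is *regular* for a design if $F_p(t,\gamma)$ converges in $L^1$ to a constant $\mathcal I(t,\gamma)$ at every rational $(t,\gamma)$.

By (A.3), the convergence then holds at every point. The limit $\mathcal I$ is concave and Lipschitz, and $\mathcal I_0:=\mathcal I(0,\cdot)$ does not depend on the design.

### A.2 An exact identity from rotational invariance

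Put $B=tA+\gamma I$, $g=\sqrt t\,A^{1/2}\xi+\sqrt\gamma\,N$ and $u=B\beta+g$. The posterior depends on the data only through $(A,u,W)$.

**Lemma A.2.** *For every source and every polynomial $f$, with $f$ standing for $f(A)$,*

$$\mathbb E\Big[\|v\|^2\operatorname{tr}f-p\,v^Tfv+\langle v,\beta\rangle\langle fv,g\rangle-\langle fv,\beta\rangle\langle v,g\rangle\Big]=0 .$$

*Proof.* Let $\nu$ be the law of $(A,u)$ when $\beta=0$. It is invariant under $(A,u)\mapsto(OAO^T,Ou)$ for orthogonal $O$. Given $(\beta,W)$, the pair $(A,u)$ has density $\exp(\langle u,\beta\rangle-\frac12\beta^TB\beta)$ with respect to $\nu$.

Let $E_{jl}$ be the antisymmetric matrix with $(j,l)$ entry $1$, $(l,j)$ entry $-1$ and zeros elsewhere, and put $E_{jj}=0$. Let $\partial_{jl}$ be the derivative along $O=\exp(sE_{jl})$ at $s=0$. The derivative of the log-density is $\beta^TE_{jl}(u-B\beta)=\beta_jg_l-\beta_lg_j$. Invariance of $\nu$ gives

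$$\mathbb E\big[\partial_{jl}\psi+\psi\,(\beta_jg_l-\beta_lg_j)\big]=0,\qquad\psi=v_j(fv)_l .$$

Differentiation under the integral is valid because $m$ is smooth and bounded, and $\partial_{jl}m$ grows at most linearly in $\|u\|$.

Sum over $j$ and $l$. The second term gives the two products in the statement. In $\partial_{jl}\psi$, the terms that differentiate $m$ are linear in $v$ with coefficients determined by the data, so they have mean zero. The remaining term uses $\partial_{jl}f=E_{jl}f-fE_{jl}$, and

$$\sum_{j,l}v_j\big[(E_{jl}f-fE_{jl})v\big]_l=(1-p)\,v^Tfv-\big(v^Tfv-\|v\|^2\operatorname{tr}f\big).\qquad∎$$

### A.3 The limiting equation

For $t\ge0$ let $R_t(\omega)=\mathbb E[\omega/(1+t\omega S)]$, which is strictly increasing in $\omega$. Define $H_t$ on $[0,R_t(\rho)]$ by

$$H_t(R_t(\omega))=\frac12\mathbb E\frac{\omega S}{1+t\omega S}.\qquad\text{Then}\qquad2H_t'(R_t(\omega))=\frac{\mathbb E[S(1+t\omega S)^{-2}]}{\mathbb E[(1+t\omega S)^{-2}]}.$$

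This weighted mean is positive. It is nonincreasing in $\omega$, because $(1+t\omega s)/(1+t\omega's)$ is nonincreasing in $s$ when $\omega<\omega'$. So $H_t$ is concave. Extend it to $[0,\rho]$ by its tangent at $R_t(\rho)$. Then $H_t(r)$ and $H_t'(r)$ are jointly continuous in $(t,r)$.

**Lemma A.3.** *For a regular sequence of sources, $\partial_t\mathcal I=H_t(2\partial_\gamma\mathcal I)$ almost everywhere on $(0,\infty)^2$.*

*Proof.* By (A.1) and Fatou's lemma, at almost every $(t,\gamma)$ the function $\mathcal I$ is differentiable and $\mathbb E\|\Sigma\|_F^2=O(p)$ along a subsequence. Fix such a point and subsequence. Put $r=2\partial_\gamma\mathcal I$ and $\kappa=2\partial_t\mathcal I$.

*Step 1: concentration of the errors.* If a vector $w$ is a function of the data and $\mathbb E\|w\|^2=O(p)$, then

$$\mathbb E|\langle w,v\rangle|\le(\mathbb E\|w\|^2)^{1/2}(\mathbb E\|\Sigma\|_F)^{1/2}=o(p).\tag{A.4}$$

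By (A.3), $F_p-2\rho x^2$ is concave in $x=\sqrt\gamma$. Its derivative lies between difference quotients, so $\partial_xF_p\to xr$ in probability. Now (A.3) and (A.4) give $p^{-1}\operatorname{tr}\Sigma\to r$ in probability.

Next, $N=(z_\gamma-xm)-xv$ and $\|N\|^2/p\to1$ in $L^1$. By (A.4), the variable $\gamma\|v\|^2/p$ is within $o(1)$ in $L^1$ of $1-\|z_\gamma-xm\|^2/p$, a function of the data. It is therefore within $o(1)$ of its conditional mean $\gamma\operatorname{tr}\Sigma/p$. Hence $\|v\|^2/p\to r$ in probability. The same argument in $\sqrt t$ gives $v^TAv/p\to\kappa$.

Since $\beta=m+v$ and $g=(u-Bm)-Bv$, another use of (A.4) gives

$$\langle v,\beta\rangle/p\to r,\qquad\langle v,g\rangle/p\to-(t\kappa+\gamma r)\tag{A.5}$$

in probability. These limits hold in $L^2$, as the fourth moments are bounded.

*Step 2: the spectral measure of the error.* Define measures on $[0,M]$ by $\int f\,d\varrho_p=p^{-1}\mathbb E\,v^Tf(A)v$, and pass to a weak limit $\varrho$. It has mass $r$ and first moment $\kappa$. Conditioning on the data gives $\mathbb E\langle fv,g\rangle=-\mathbb E\,v^TfBv$ and $\mathbb E\langle fv,\beta\rangle=\mathbb E\,v^Tfv$. Divide Lemma A.2 by $p^2$ and use (A.5):

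$$r\int f\,d\mu=\int f(s)\big[1+r(ts+\gamma)-(t\kappa+\gamma r)\big]\varrho(ds).$$

This holds for all polynomials, so $(1-t\kappa+trs)\,\varrho(ds)=r\,\mu(ds)$.

By (A.2), $t\kappa\le\mathbb E[t\rho S/(1+t\rho S)]<1$. With $\omega=r/(1-t\kappa)$ we obtain

$$\varrho(ds)=\frac{\omega}{1+t\omega s}\,\mu(ds).$$

Thus $r=R_t(\omega)$, and $\omega\le\rho$ because (A.2) gives $r\le R_t(\rho)$. Taking first moments gives $\kappa=2H_t(r)$. ∎

## Appendix B. Solving the equation

Put $\Phi(r)=\int_0^1H_t(r)\,dt$, a concave $C^1$ function on $[0,\rho]$. Also put

$$K_\mu(\omega)=C_\mu(\omega)-\tfrac12\log(1+\omega\gamma_\mu(\omega)).$$

**Lemma B.1.** *If $r=R_\mu(\omega)$ with $\omega\in[0,\rho]$, then $2\Phi'(r)=\gamma_\mu(\omega)$ and $\Phi(r)-r\Phi'(r)=K_\mu(\omega)$.*

*Proof.* By continuity we may assume $0<\omega<\rho$. Let

$$\phi(t,w)=\tfrac12\mathbb E\log(1+twS)+\tfrac12\big(1-r/w+\log(r/w)\big).$$

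Then $\partial_w\phi=(r-R_t(w))/(2w^2)$. For $t\in[0,1]$ let $\omega_t\le\omega$ solve $R_t(\omega_t)=r$. We have $\frac d{dt}\phi(t,\omega_t)=H_t(r)$ and $\phi(0,\omega_0)=0$. So $\Phi(r)=\phi(1,\omega)$. Differentiating in $r$ gives $2\Phi'(r)=1/r-1/\omega$. Both claims now follow from (2.1). ∎

For a regular sequence, define $\omega_*$ and $\gamma_*$ by

$$R_\mu(\omega_*)=2\partial_\gamma^+\mathcal I(1,0),\qquad\gamma_*=\gamma_\mu(\omega_*).$$

By (A.2), such an $\omega_*$ exists in $[0,\rho]$. Comparison with difference quotients gives

$$\liminf_pe_p(1,0)\ \ge\ R_\mu(\omega_*)\ \ge\ \limsup_pe_p(1,\gamma)\qquad\text{for every }\gamma>0.\tag{B.1}$$

More side information lowers $e_p$. It therefore cannot increase $\omega_*$ or decrease $\gamma_*$.

**Proposition B.2.** *For a regular sequence of sources and every $\omega\in[0,\rho]$,*

$$\mathcal I(1,0)\ \le\ \mathcal I_0(\gamma_\mu(\omega))+K_\mu(\omega)\ \le\ C_\mu(\omega)+\Xi_{\mathcal I_0}(\omega).\tag{B.2}$$

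*Both inequalities are equalities at $\omega=\omega_*$.*

*Proof.* The second inequality holds by the definition of $\Xi$.

*Step 1: the upper bound.* Fix $r_0\in[0,\rho]$, and follow the curve $\gamma(t)=\gamma+2\int_t^1H_s'(r_0)\,ds$. By Fubini's theorem, for almost every $\gamma>0$, Lemma A.3 applies at almost every point of the curve. There, with $r=2\partial_\gamma\mathcal I$, concavity of $H_t$ gives

$$\frac d{dt}\mathcal I(t,\gamma(t))=H_t(r)-rH_t'(r_0)\le H_t(r_0)-r_0H_t'(r_0).$$

Integrating, and using continuity in $\gamma$, we get for all $\gamma\ge0$

$$\mathcal I(1,\gamma)\le\mathcal I_0(\gamma+2\Phi'(r_0))+\Phi(r_0)-r_0\Phi'(r_0).\tag{B.3}$$

With Lemma B.1 this proves the first inequality in (B.2).

Let $\Psi(a)=\max_{0\le r\le\rho}\{\Phi(r)-ar/2\}$. Then

$$\mathcal I(1,\gamma)\le\mathcal I_0(\gamma+a)+\Psi(a)\qquad\text{whenever }\gamma\ge0\text{ and }\gamma+a\ge0.\tag{B.4}$$

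For $a\in[2\Phi'(\rho),2\Phi'(0)]$ this is (B.3). The slope of $\mathcal I_0$ lies in $[0,\rho/2]$, while $\Psi$ has slope $-\rho/2$ to the left of this interval and slope $0$ to its right. So the right side of (B.4) cannot decrease as $a$ leaves the interval.

*Step 2: the bound is attained.* Limits of gradients of a concave function are supergradients. By Lemma A.3, at *every* point of $(0,\infty)^2$ the function $\mathcal I$ therefore has a supergradient $(H_t(r),r/2)$ with $r\in[0,\rho]$. Put $c=2H_t'(r)\ge0$. For $0<h\le t$ and every $r_0\in[0,\rho]$,

$$\mathcal I(t,\gamma)-\mathcal I(t-h,\gamma+hc)\ge h\big(H_t(r)-cr/2\big)\ge h\big(H_t(r_0)-cr_0/2\big).$$

Start at $(1,\gamma)$ with $\gamma>0$, and apply this $k$ times with $h=1/k$. Let $k\to\infty$ along a subsequence on which the average of the slopes $c$ converges to some $a$. Then $a\in[2\Phi'(\rho),2\Phi'(0)]$, and

$$\mathcal I(1,\gamma)\ge\mathcal I_0(\gamma+a)+\Phi(r_0)-ar_0/2\qquad\text{for all }r_0\in[0,\rho].$$

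So (B.4) is an equality at $(\gamma,a)$.

*Step 3: identifying $a$.* Suppose that $\mathcal I(1,\cdot)$ is differentiable at $\gamma$, with derivative $r/2$. By (A.2), $r=R_\mu(\omega)<\rho$ for some $\omega\le\rho$. Applying (B.4) at $(\gamma+h,a)$ and at $(\gamma+h,a-h)$ gives, for $h$ of either sign,

$$\mathcal I_0(\gamma+a+h)-\mathcal I_0(\gamma+a)\ge\tfrac12hr+o(h),\qquad\Psi(a-h)-\Psi(a)\ge\tfrac12hr+o(h).$$

Since $\mathcal I_0$ is concave, the first inequality shows that it is differentiable at $\gamma+a$, with derivative $r/2$. The second shows that $-r/2\in\partial\Psi(a)$, so $r$ attains the maximum defining $\Psi(a)$. Hence $a=2\Phi'(r)$; when $r=0$ we use $a\le2\Phi'(0)$. By Lemma B.1,

$$a=\gamma_\mu(\omega),\qquad\mathcal I(1,\gamma)=\mathcal I_0(\gamma+a)+K_\mu(\omega),\qquad2\mathcal I_0'(\gamma+a)=\frac\omega{1+\omega a}.$$

*Step 4: single crossing.* The second inequality in (A.1), at $t=0$, passes to the limit at points where $\mathcal I_0$ is differentiable. It shows that $2\mathcal I_0'(\gamma+x)-\omega/(1+\omega x)$ is nonnegative for almost every $x\in(0,a)$ and nonpositive for almost every $x>a$. So $a$ maximizes $\mathcal I_0(\gamma+x)-\frac12\log(1+\omega x)$ over $x\ge0$. Since $\mathcal I_0(\gamma+x)\ge\mathcal I_0(x)$,

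$$\mathcal I(1,\gamma)\ge C_\mu(\omega)+\Xi_{\mathcal I_0}(\omega).$$

Let $\gamma\downarrow0$ through points of differentiability. Then $\omega\to\omega_*$, which proves equality in (B.2). ∎

## Appendix C. Reduction to regular sources

The first lemma splits an arbitrary source into regular pieces by revealing a small amount of information. The second shows that such information can be withdrawn at little cost, even when the design has a null space.

### C.1 Decomposition by information profile

**Lemma C.1.** *Consider finitely many sequences of sources $(\beta,W^1),\dots,(\beta,W^k)$ with a common signal, and finitely many designs. There is a function $J$ of $(\beta,W^1,\dots,W^k)$, taking at most $p$ values, with the following property. If $g_p$ are uniformly bounded and $\limsup_p\mathbb Eg_p(J)>c$, then along a subsequence there are values $j_p$ such that:*

*(a) $g_p(j_p)>c$, and under the conditional laws given $J=j_p$, every source is regular for every design.*

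*(b) If one source has no side information, then its limit $\mathcal I_0$ is the limit of the original profiles $i_\beta$, uniformly on $[0,M]$ and on the event $J=j_p$.*

*The values $j_p$ can be chosen outside any prescribed sets of vanishing probability. If each $W^l$ is a list of $O(p)$ examples that are independent given $\beta$, with covariates independent of $\beta$ and labels in a fixed finite set, then $J$ can be a function of $\beta$ alone.*

*Proof.* Enumerate the information densities for all sources, designs and rational $(t,\gamma)$ as $F^1,F^2,\dots$. Let $f^i=\mathbb E[F^i\mid\beta,W]$, where $W$ is the corresponding side information. This is a normalized Kullback–Leibler divergence, and Jensen's inequality gives $0\le f^i\le2\rho(tM+\gamma)$.

Given $(\beta,W)$, the function $F^i$ is $O(p^{-1/2})$-Lipschitz in $(\xi,N)$. It is $O(1+\|\xi\|/\sqrt p)$-Lipschitz in $V$ for the Frobenius norm. We may take $V$ Haar on $\mathbb{SO}(p)$, since this does not change the law of $A$. On that group an $L$-Lipschitz function has variance $O(L^2/p)$ (Meckes, 2019, Chapter 5). Together with the Gaussian Poincaré inequality, this gives $\mathbb E(F^i-f^i)^2=O(1/p)$.

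Let $J$ record $\lfloor d_pf^i\rfloor$ for $i\le d_p$, where $d_p\to\infty$ so slowly that $J$ takes at most $p$ values. Let $\widetilde F^i$ be the information density computed from $P(\cdot\mid W,J)$. Bayes' rule gives

$$F^i-\widetilde F^i=\frac1p\log\frac{\mathbb P(J\mid\text{data})}{\mathbb P(J\mid W)},\qquad\text{so}\qquad\mathbb E|F^i-\widetilde F^i|\le\frac{2\log p}p .$$

Hence $\mathbb E\big|\widetilde F^i-\lfloor d_pf^i\rfloor/d_p\big|\to0$ for each $i$. By Markov's inequality, there are sets of values of $J$, with probability tending to one, on which

$$\sum_i2^{-i}\min\Big\{1,\ \mathbb E\Big[\big|\widetilde F^i-\lfloor d_pf^i\rfloor/d_p\big|\ \Big|\ J\Big]\Big\}$$

tends to zero uniformly. Along a subsequence, $\mathbb P(g_p(J)>c)$ is bounded away from zero. So we can choose $j_p$ in these sets, and outside the prescribed ones, with $g_p(j_p)>c$.

On $J=j_p$ the numbers $\lfloor d_pf^i\rfloor/d_p$, $i\le d_p$, are constants. A diagonal subsequence makes each of them converge, which proves (a). For (b), the values $i_\beta(\gamma)$ at rational $\gamma$ are among the $f^i$, and (A.3) makes the profiles equicontinuous.

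Now suppose that $W$ is a list of examples. Given $(\beta,A,\xi,N)$, the density $F^i$ depends on $W$ only through

$$\frac1p\log\mathbb P(\text{labels}\mid\text{covariates})-\frac1p\log\mathbb P(\text{labels}\mid\text{covariates},A,y_t,z_\gamma).$$

Deleting one example changes either logarithm by the log conditional probability of its label. This change has bounded second moment, because $\sum_\theta q(\theta)\log^2q(\theta)$ is bounded on a finite simplex. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F^i\mid\beta,A,\xi,N)=O(1/p)$. Since $W$ and $(A,\xi,N)$ are independent given $\beta$, this and the earlier variance bound give $\mathbb E\operatorname{Var}(F^i\mid\beta)=O(1/p)$. We may therefore repeat the proof with $f^i=\mathbb E[F^i\mid\beta]$. ∎

### C.2 Withdrawing side information

**Lemma C.2.** *For every sufficiently small $\epsilon>0$ that is not an atom of $\mu$, there are a constant $c_\epsilon$ and a design satisfying Assumption 2.1, with data $\mathcal D'$ and limiting law $\mu'$, such that the following hold. The Wasserstein-1 distance from $\mu'$ to $\mu$ is at most $(2M+1)\epsilon$. Uniformly over priors and features $U$,*

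$$\mathcal B(P)\le\frac1p\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal D',U]\|^2+c_\epsilon\sqrt{I(\beta;U)/p}+o(1).$$

*Proof. Step 1: extract fresh Gaussian rows.* Order the eigenvalues of $A$ decreasingly. Let $k=\lfloor\epsilon p\rfloor$, and let $k'$ be the number of eigenvalues that are at least $\epsilon$. For small $\epsilon$ and large $p$ we have $k<k'$. Form $A'$ by multiplying eigenvalues $k+1,\dots,k'$ by $1-\epsilon$ and setting the others to zero. Its limiting law satisfies the stated bound. Moreover $A-A'\succeq\epsilon^2\Pi$, where $\Pi$ projects onto the first $k'$ eigenvectors.

Generate the Haar eigenvectors as follows. First draw those numbered $k+1,\dots,k'$. Then draw an independent $k\times p$ matrix $Q$ with iid $N(0,1/p)$ entries, and obtain the first $k$ eigenvectors by continuing the Gram–Schmidt process with its rows. Complete the basis at random.

Then $Q$ is independent of $A'$ and its rows lie in the range of $\Pi$. With probability tending to one, $\|Q\|_{\rm op}\le3$, and so

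$$A\succeq A'+(\epsilon/3)^2Q^TQ .$$

On this event the matrix that stacks $(A')^{1/2}$ and $\epsilon Q/3$ equals $TA^{1/2}$ for a contraction $T$. Applying $T$ to the observation and adding independent $N(0,I-TT^T)$ noise produces $\mathcal D'$, together with $k$ independent examples

$$x_i\sim N(0,I/p),\qquad\theta_i=\langle x_i,\beta\rangle+N(0,9/\epsilon^2).$$

The exceptional event costs $o(1)$, since the normalized loss is at most $4\rho$.

*Step 2: the examples absorb $U$.* Let $E_i$ consist of $\mathcal D'$ and the first $i-1$ examples. By the chain rule and data processing, some $i\le k$ satisfies $I(\theta_i;U\mid E_i,x_i)\le I(\beta;U)/k$.

Let $m$ and $m'$ be the posterior means given $E_i$ and $(E_i,U)$. Let $\pi$ and $\pi'$ be the corresponding conditional laws of $\theta_i$ given also $x_i$. Their means differ by $\langle x_i,m-m'\rangle$. By Cauchy–Schwarz and Pinsker's inequality,

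$$\frac1p\mathbb E\|m-m'\|^2=\mathbb E\langle x_i,m-m'\rangle^2\le2\,\mathbb E\Big[\mathrm{TV}(\pi,\pi')\int\theta^2\,d(\pi+\pi')\Big]\le4(\mathbb E\theta_i^4)^{1/2}\sqrt{\frac{I(\beta;U)}{2k}} .$$

The left side is the reduction in risk from adding $U$ to $E_i$, and $\mathbb E\theta_i^4$ is bounded in terms of $\rho$ and $\epsilon$. The risk given $(E_i,U)$ is at most the risk given $(\mathcal D',U)$. ∎

We use the lemma with $U=(z_\gamma,J)$, where $J$ comes from Lemma C.1 applied to designs that include $\mathcal D'$. Then $I(\beta;U)\le\rho\gamma p/2+\log p$. Write $e_p'(1,\gamma\mid j)$ for the risk given $(\mathcal D',z_\gamma)$ under the prior conditioned on $J=j$. We obtain

$$\mathcal B(P)\le\mathbb E\,e_p'(1,\gamma\mid J)+c_\epsilon\sqrt{\rho\gamma}+o(1).\tag{C.1}$$

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 3.1

For (a), take any sequence of priors, and apply Lemma C.1 with no side information. Conditioning on $J$ changes $I(\beta;\mathcal D)$ by at most $\log p$. Let

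$$g_p(j)=\Big|\tfrac1pI(\beta;\mathcal D\mid J=j)-\mathbb E\big[\min_\omega\{C_\mu+\Xi_{i_\beta}\}(\omega)\,\big|\,J=j\big]\Big| .$$

If (3.1) fails, then $\limsup\mathbb Eg_p(J)>c$ for some $c>0$. On the values $j_p$ supplied by the lemma, both terms converge to $\min(C_\mu+\Xi_{\mathcal I_0})$, by Proposition B.2 and Lemma C.1(b). This contradicts $g_p(j_p)>c$.

For (b), equicontinuity gives $i_\beta\to f$ uniformly on $[0,M]$, in probability. After excluding values of $J$ of vanishing probability, every sequence selected by Lemma C.1 has $\mathcal I_0=f$ on $[0,M]$. Its $\omega_*$ minimizes $C_\mu+\Xi_f$. By (B.1), its conditional risks have lower limit at least $R_\mu(\omega_-)$. Conditioning cannot increase the average risk, so $\liminf\mathcal B(P)\ge R_\mu(\omega_-)$.

In the same way, (C.1) and (B.1) give

$$\limsup\mathcal B(P)\le R_{\mu'}(\omega_+')+c_\epsilon\sqrt{\rho\gamma},$$

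where $\omega_+'$ is the greatest minimizer of $C_{\mu'}+\Xi_f$. Let $\gamma\downarrow0$ and then $\epsilon\downarrow0$. The functions $C_{\mu'}$ and $R_{\mu'}$ converge uniformly on $[0,\rho]$, so limit points of $\omega_+'$ minimize $C_\mu+\Xi_f$. ∎

### D.2 Proof of Theorem 3.3

**Upper bounds.** The upper bound in (3.2) follows at once from (3.1).

For (3.3), apply Lemma C.1 to the source with no side information and to the source $(\beta,U)$. Conditioning on $J$ changes $I(U;\mathcal D_i)$ by at most $\log p$, and $I(U;\mathcal D_i\mid J=j)\le M\rho p/2$. So we may assume that both sources are regular for both designs.

Let $f$ and $f^U$ be their limits at $t=0$, and write $\Xi=\Xi_f$ and $\Xi^U=\Xi_{f^U}$. The difference $f-f^U=\lim p^{-1}I(U;z_\gamma)$ is nondecreasing in $\gamma$. We claim that

$$\Xi(b)+\Xi^U(a)\le\Xi(a)+\Xi^U(b)\qquad\text{for }a<b.\tag{D.1}$$

The left side equals

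$$f(\gamma)-\tfrac12\log(1+b\gamma)+f^U(\gamma')-\tfrac12\log(1+a\gamma')$$

for some $\gamma,\gamma'\in[0,M]$. If $\gamma\ge\gamma'$, exchanging $a$ and $b$ does not decrease this expression, because

$$(1+b\gamma)(1+a\gamma')-(1+a\gamma)(1+b\gamma')=(b-a)(\gamma-\gamma')\ge0 .$$

If $\gamma<\gamma'$, exchanging $f$ and $f^U$ does not decrease it. In either case the new expression is at most the right side of (D.1).

Now $I(U;\mathcal D)=I(\beta;\mathcal D)-I(\beta;\mathcal D\mid U)$. Let $a$ minimize $C_{\mu_1}+\Xi$, and let $b$ minimize $C_{\mu_2}+\Xi^U$. By Proposition B.2, the normalized gap converges to

$$\min(C_{\mu_2}+\Xi)+\min(C_{\mu_1}+\Xi^U)-(C_{\mu_1}+\Xi)(a)-(C_{\mu_2}+\Xi^U)(b).$$

If $b\le a$, bound the two minima by their values at $a$ and $b$, respectively. This gives $\Delta(a)-\Delta(b)$. If $b>a$, bound them by their values at $b$ and $a$. By (D.1) the result is at most zero.

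**Lower bounds.** For $0\le\omega\le\omega'<\rho$, let $U\sim N(0,(\omega'-\omega)I)$, and add independent $N(0,\omega I)$ noise to obtain $\beta$. Then

$$p^{-1}I(U;\mathcal D_i)\to C_{\mu_i}(\omega')-C_{\mu_i}(\omega).$$

Condition on the event $E=\{\beta\in\mathbb B_p(\rho)\}$, whose probability tends to one. Revealing $\mathbf 1_E$ changes the information by at most $\log2$. The complement contributes at most $\frac M2\mathbb E[\|\beta\|^2\mathbf 1_{E^c}]=o(p)$. So the limit is unchanged. Continuity in $\omega'$ completes (3.3), and the case $\omega=0$ completes (3.2). ∎

### D.3 Theorem 3.2: the order implies (ii), (iii) and (iv)

The equivalence of (i) and (iv) follows from (2.2) and (3.3). Assume (i).

**Bayes risk.** Suppose that $\mathcal B_1(P_p)\ge\mathcal B_2(P_p)+3c$ along a subsequence, with $c>0$. Apply Lemma C.2 to design 1. We first choose $\epsilon$.

Let $\Xi$ be any continuous function. If $\omega'$ minimizes $C_{\mu'}+\Xi$ and $\omega_2$ minimizes $C_{\mu_2}+\Xi$ on $[0,\rho]$, then adding the two optimality inequalities gives

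$$(C_{\mu_1}-C_{\mu_2})(\omega')\le(C_{\mu_1}-C_{\mu_2})(\omega_2)+2\sup_{[0,\rho]}|C_{\mu'}-C_{\mu_1}|.\tag{D.2}$$

The function $C_{\mu_1}-C_{\mu_2}$ is continuous and strictly increasing. So $\omega'\le\omega_2+o(1)$ as $\epsilon\downarrow0$, uniformly in $\Xi$. Since $R_{\mu_1}\le R_{\mu_2}$, we can fix $\epsilon$ such that, for every $\Xi$,

$$R_{\mu'}(\omega')\le R_{\mu_2}(\omega_2)+c/2 .\tag{D.3}$$

Next fix $\gamma>0$ with $c_\epsilon\sqrt{\rho\gamma}\le c$, and apply Lemma C.1 to the designs $\mathcal D'$ and $\mathcal D_2$. Let $P_j$ be the prior conditioned on $J=j$. By (C.1), and since $\mathcal B_2(P)\ge\mathbb E\,\mathcal B_2(P_J)$,

$$\limsup_p\mathbb E\big[e_p'(1,\gamma\mid J)-\mathcal B_2(P_J)\big]\ge2c .$$

The lemma supplies a sequence, regular for both designs, on which this difference exceeds $c$. Let $\omega'$ and $\omega_2$ be its values of $\omega_*$ for the two designs. By (B.1), $R_{\mu'}(\omega')\ge R_{\mu_2}(\omega_2)+c$. By Proposition B.2, they minimize their objectives with the same $\Xi$. This contradicts (D.3) and proves (ii).

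**Minimax risk.** We may restrict to estimators with values in $\mathbb B_p(\rho)$. They form a convex, weakly compact subset of $L^2$ of the law of $\mathcal D$ at $\beta=0$, which dominates the model. The risk at each $\beta$ is convex and weakly lower semicontinuous on this set. The minimax theorem (Fan, 1953) gives

$$\mathcal M_i(\Theta)=\sup\{\mathcal B_i(P):P\text{ is finitely supported on }\Theta\}.$$

So (ii) implies (iii). ∎

### D.4 Theorem 3.2: the order implies (v)

An information inequality alone does not order general losses. We show that, for prediction, each design is equivalent to a Gaussian sequence model, and then compare the two noise levels.

Suppose that the difference in (v) is at least $2c>0$ along a subsequence of priors and tasks.

*Step 1: approximate the loss by entropies.* For a law $q$ on $\mathcal Y$, let $\varphi(q)=\min_a\sum_\theta q(\theta)\ell(a,\theta)$. Let $h$ be the binary entropy. The functions $q\mapsto h(\langle w,q\rangle)$, $w\in(0,1)^{\mathcal Y}$, span a dense subspace of the continuous functions on the simplex. Indeed, $h$ and all its derivatives are nonzero at $1/3$. Differentiating $h(\frac13+s\langle w,q\rangle)$ at $s=0$ puts every power $\langle w,q\rangle^k$ in the closed span, and these powers span the polynomials.

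Fix a finite sum with

$$\sup_q\Big|\varphi(q)-\sum_wa_w\,h(\langle w,q\rangle)\Big|\le c/8 ,$$

and an integer $L$ with $\sum_w|a_w|/L\le c/8$. Put $b=\lfloor\eta p/(2L)\rfloor$.

*Step 2: reduce to regular sources.* Let $W_k$ be the first $kb$ examples, for $0\le k\le L$. For $k<L$, form $U_k^w$ from the next $b$ examples by replacing each label $\theta$ with a Bernoulli variable of mean $w(\theta)$. Apply Lemma C.1 to both designs and to the side information $W_k$ and $(W_k,U_k^w)$, with $J$ a function of $\beta$.

The chain rule bounds the total information that successive labels carry about $J$ by $\log p$. So for some number of examples between $Lb$ and $\lfloor\eta p\rfloor$, a fresh label has conditional information $O(\log p/p)$ about $J$, given these examples, its covariate and $\mathcal D_1$. Pinsker's inequality and monotonicity in the number of examples give

$$\mathcal P_1(P,\mathcal T,\lfloor\eta p\rfloor)\le\mathbb E\,\mathcal P_1(P_J,\mathcal T,Lb)+o(1).$$

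Also $\mathcal P_2(P,\mathcal T,0)\ge\mathbb E\,\mathcal P_2(P_J,\mathcal T,0)$. We may therefore replace the priors by conditional priors for which all these sources are regular and

$$\mathcal P_1(P,\mathcal T,Lb)>\mathcal P_2(P,\mathcal T,0)+c .\tag{D.4}$$

The examples are still iid given $\beta$.

*Step 3: compare each design with a sequence model.* Fix one design and one $w$. Let $\gamma_k$ be the value of $\gamma_*$ for the source $(\beta,W_k)$. The value for $(\beta,(W_k,U_k^w))$ is at most $\gamma_{k+1}$, because that side information can be generated from $W_{k+1}$.

Write $I(U_k^w;\mathcal D\mid W_k)=I(\beta;\mathcal D\mid W_k)-I(\beta;\mathcal D\mid W_k,U_k^w)$. Apply the first inequality of (B.2) to one of the two sources, at the value of $\omega$ where it is an equality for the other. The terms $K_\mu(\omega)$ cancel. Doing this in both ways gives

$$I(U_k^w;z_{\gamma_k}\mid W_k)-o(p)\le I(U_k^w;\mathcal D\mid W_k)\le I(U_k^w;z_{\gamma_{k+1}}\mid W_k)+o(p).\tag{D.5}$$

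For an observation $E$, let $q_k(E)$ be the conditional law of a fresh label given its covariate, $W_k$ and $E$. Put $h_k(E)=\mathbb E\,h(\langle w,q_k(E)\rangle)$. By the chain rule, the entropy of the $b$ bits in $U_k^w$, given their covariates, $W_k$ and $E$, lies between $b\,h_{k+1}(E)$ and $b\,h_k(E)$. Since $b$ is proportional to $p$, (D.5) yields

$$h_{k+1}(\mathcal D)\le h_k(z_{\gamma_k})+o(1),\qquad h_{k+1}(z_{\gamma_{k+1}})\le h_k(\mathcal D)+o(1).$$

Summing over $k$ shows that $\sum_{k<L}h_k(\mathcal D)$ and $\sum_{k<L}h_k(z_{\gamma_k})$ differ by at most $\log2+o(1)$. By Step 1,

$$\Big|\frac1L\sum_{k<L}\mathbb E\varphi(q_k(\mathcal D))-\frac1L\sum_{k<L}\mathbb E\varphi(q_k(z_{\gamma_k}))\Big|\le\frac{3c}8+o(1).\tag{D.6}$$

*Step 4: compare the sequence models.* For each $k$, the two values of $\omega_*$ minimize objectives with the same $\Xi$. Inequality (D.2), with $\mu'=\mu_1$, shows that the value for design 1 is no larger. By (2.2) and the monotonicity of $\gamma_\mu$, we get $\gamma_k^{(1)}\ge\gamma_k^{(2)}$. The sequence model for design 2 can therefore be obtained by rescaling and adding noise to the one for design 1, so its prediction risk is no smaller. Using (D.6) for both designs,

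$$\mathcal P_1(P,\mathcal T,Lb)\le\frac1L\sum_{k<L}\mathbb E\varphi(q_k(\mathcal D_1))\le\frac1L\sum_{k<L}\mathbb E\varphi(q_k(\mathcal D_2))+\frac{3c}4+o(1).$$

The last average is at most $\mathcal P_2(P,\mathcal T,0)$. This contradicts (D.4). ∎

### D.5 Theorem 3.2: necessity

If (i) fails, then $R_{\mu_1}(\omega)>R_{\mu_2}(\omega)$ for some $\omega>0$. Fix $\rho>\omega$.

**Bayes risk.** Under $N(0,\omega I)$, the Bayes risks tend to $R_{\mu_i}(\omega)$. The complement of $\mathbb B_p(\rho)$ carries probability $o(1)$ and second moment $o(p)$. Conditioning on the ball therefore changes these risks by $o(1)$, and (ii) fails.

**Minimax risk.** For $\Theta=\mathbb B_p(\omega)$, inequality (A.2) gives $\limsup\mathcal M_2(\Theta)\le R_{\mu_2}(\omega)$. Conditioned Gaussian priors with variance increasing to $\omega$ give $\liminf\mathcal M_1(\Theta)\ge R_{\mu_1}(\omega)$. So (iii) fails.

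**Prediction.** Let $\beta\sim N(0,\omega I)$, let $x$ be a uniform coordinate, and let $\theta=\operatorname{sign}\beta_x$, with zero-one loss. Give observer 1 the exact value of $\beta_x$ in each example, which can only help. The posterior is then Gaussian. If its $j$th variance is $s_j$, the Bayes error for coordinate $j$ is $\pi^{-1}\arcsin\sqrt{s_j/\omega}$, a continuous and strictly increasing function of $s_j$.

Without examples, $s_j=[(A+\omega^{-1}I)^{-1}]_{jj}\to R_{\mu_i}(\omega)$ in probability, by Haar invariance. Revealing at most $\eta p$ coordinates subtracts from the covariance a positive semidefinite matrix of rank at most $\eta p$ and norm at most $\omega$. The average decrease in the $s_j$ is thus at most $\eta\omega$. For small $\eta$, design 1 remains strictly worse. Conditioning on $\mathbb B_p(\rho)$ changes the errors by $o(1)$, so (v) fails. ∎

## References

Barbier, J., F. Krzakala, N. Macris, L. Miolane and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116.

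Barbier, J., N. Macris, A. Maillard and F. Krzakala (2018). The mutual information in random linear estimation beyond i.i.d. matrices. *IEEE ISIT*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Chen, H.-B., J.-C. Mourrat and J. Xia (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.

Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Guo, D., Y. Wu, S. Shamai and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57.

Hansen, O. H. and E. N. Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

Körner, J. and K. Marton (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

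Li, Y., Z. Fan, S. Sen and Y. Wu (2024). Random linear estimation with rotationally invariant designs: asymptotics at high temperature. *IEEE Trans. Inform. Theory* 70.

Ma, J., J. Xu and A. Maleki (2024). Toward designing optimal sensing matrices for generalized linear inverse problems. *IEEE Trans. Inform. Theory* 70.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4.

Oymak, S. and B. Hassibi (2014). A case for orthogonal measurements in linear inverse problems. *IEEE ISIT*.

Payaró, M. and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

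Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM SODA*.

Reeves, G. (2017). Additivity of information in multilayer networks via additive Gaussian noise transforms. *Allerton Conference*.

Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.

Takeda, K., S. Uda and Y. Kabashima (2006). Analysis of CDMA systems that are characterized by eigenvalue spectrum. *Europhys. Lett.* 76.

Tan, B., A. Yang and C. Rush (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Tulino, A. M., G. Caire, S. Verdú and S. Shamai (2013). Support recovery with sparsely sampled free random matrices. *IEEE Trans. Inform. Theory* 59.

Zhang, Y., H. C. Ji, R. Venkataramanan and M. Mondelli (2026). Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
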